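\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\im}{\mathrm i}
\newcommand{\Loss}{\mathcal L}
\newcommand{\grid}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title[Optimal dimension reduction]{Optimal dimension reduction for locally stationary functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic functional principal components give the best time-invariant summary of a stationary functional time series by $p$ score series. Their locally stationary counterpart is the truncated local Cram\'er--Karhunen--Lo\`eve representation. This paper determines in which sense that truncation is optimal and how well it can be estimated. We show that the smallest reconstruction error of orthonormal filters that change at a prescribed speed is the value of a transport problem between frequencies. The truncation is optimal at speed zero and, unless its eigenvalue bands are separated, at no positive speed. We then derive minimax rates for learning a reduction from one realization of length $T$, without eigengap conditions. For Gaussian series with an $\alpha$-H\"older transfer operator and a target error of at most $D$, the excess error has exact order $D^{1-\gamma}(p/T)^{\alpha/(2\alpha+2)}$ over an explicit range of $D$. For the truncation, $\gamma=1/(2\alpha+2)$. For the best of all linear reductions, the exponent changes to $\alpha/(\alpha+1)^2$ when $\alpha>1$. The latter rate is attained by an estimator whose bandwidth grows with the local number of components.
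\end{abstract}

\maketitle

\section{Introduction}

Most methods for functional data begin by replacing each curve with finitely many scores. For independent curves, the Karhunen--Lo\`eve expansion does this with the least mean square error. For stationary time series, the same role is played by the eigenfunctions of the spectral density operator. This goes back to Brillinger \cite{Bri} for vector series and was carried over to function space by Panaretos and Tavakoli \cite{PT} and by H\"ormann, Kidzi\'nski and Hallin \cite{HKH}. The resulting method is known as dynamic functional principal component analysis (FPCA).

Van Delft and Eichler \cite{vDE} extended the locally stationary processes of Dahlhaus \cite{Dah} to function space and constructed a time-varying spectral density operator. As a main purpose of their framework they named optimal dimension reduction through a local Cram\'er--Karhunen--Lo\`eve representation, and they left its development open. Time-varying principal components have been used for vector series \cite{OSG,EMS}, and van Delft and Dette \cite{vDD} provide inference on the variance that they explain in function space. Pe\~na and Yohai \cite{PY} define dynamic components by an in-sample criterion that needs no stationarity. Sharp results on the statistical error of principal components concern independent observations; see Rei{\ss} and Wahl \cite{RW} for the reconstruction error and Yan and Yao \cite{YY} for principal subspaces. To our knowledge, there is neither an optimality theorem nor a minimax theory for the locally stationary problem.

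The aim of this paper is to provide both. The first question is more delicate than under stationarity, because a filter that varies in time can move a component from one frequency to another. It can therefore spend more scores on some frequencies than on others. For stationary signals, this effect underlies the principal component filter banks of Tsatsanis and Giannakis \cite{TG}. Theorem \ref{thm:speed} gives the exact trade-off between the speed at which the filters change and the reconstruction error. Time-varying dynamic FPCA is one end of this trade-off. For the simplest functional autoregression, the other end can achieve the same error with 40\% of the scores.

The main result, Theorem \ref{thm:main}, concerns estimation. A useful reduction leaves only a small error $D$, so the statistical error has to be compared with $D$ and not with the total variance. Convergence rates for the spectral density operator are too coarse for this purpose. We obtain the minimax excess error jointly in $T$, $p$ and $D$, for every degree of smoothness. Eigenvalues may cross or coincide, and no basis of the function space is assumed to be known. The lower bound applies to all linear reductions, whether or not they are built in the frequency domain.

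Section \ref{sec:setting} fixes notation and assumptions. Section \ref{sec:opt} identifies the optimal reductions when the law of the process is known. Section \ref{sec:est} introduces the estimator and states the minimax rates. The longer proofs are given in Appendix \ref{app:proofs}, and three auxiliary lemmas in Appendix \ref{app:aux}.

\section{Locally stationary functional time series}\label{sec:setting}

\subsection{Notation and terminology}

Let $H=L^2([0,1])$, with complexification $H_{\mathbb C}$. Norms of vectors are written $\|\cdot\|$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For a Hilbert--Schmidt operator $B$ with singular values $s_1\ge s_2\ge\cdots$, put
\[
\tau_r(B)=\sum_{j>r}s_j^2=\min_{\rk P\le r}\|(I-P)B\|_2^2 .
\]
Projections are always orthogonal. Throughout, $d\omega$ denotes the uniform \emph{probability} measure on $[-\pi,\pi]$, or on $[0,\pi]$ when only positive frequencies are involved. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the parameters $\alpha$ and $K$ introduced below.

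We observe centered curves $X=(X_{1,T},\dots,X_{T,T})\in H^T$. For $p\in\mathbb N$, a \emph{reduction with $p$ scores per curve} is a projection $\Pi$ on $H^T$ of rank at most $pT$. Its error is
\[
\Loss(\Pi)=T^{-1}\E\|X-\Pi X\|^2,
\]
and the smallest possible error is denoted by $W_{p,T}$. Any reconstruction that is a fixed linear function of $pT$ scores has error at least $W_{p,T}$, however the scores are computed.

\subsection{Assumptions}

We use three increasingly specific assumptions.

\begin{enumerate}
\item[(A1)] For each $u\in[0,1]$ there is a centered weakly stationary process $X^{(u)}_t$ with lag $h$ covariance operator $\int e^{\im\omega h}F_{u,\omega}\,d\omega$. The map $u\mapsto F_{u,\cdot}$ is continuous for the norm $\int\|\cdot\|_1\,d\omega$. Moreover, $\E\|X_{t,T}-X_t^{(u)}\|^2\to0$ uniformly as $|t/T-u|+1/T\to0$.

\item[(A2)] Let $\varepsilon_t=(\varepsilon_{t,i})_{i\in\mathbb N}=\int e^{\im\omega t}dZ_\omega$, where all $\varepsilon_{t,i}$ are real, centered, uncorrelated and of unit variance. Then
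\[
X_{t,T}=\int e^{\im\omega t}A^{(T)}_{t,\omega}\,dZ_\omega,\qquad
\sup_{t,\omega}\|A^{(T)}_{t,\omega}-A_{t/T,\omega}\|_2\le1/T .
\]
The operators $A_{u,\omega}:\ell^2_{\mathbb C}\to H_{\mathbb C}$ are $2\pi$-periodic in $\omega$ and satisfy $A_{u,-\omega}=\overline{A_{u,\omega}}$. For some $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$, their partial derivatives of order at most $\ell$ are bounded by $1$, and those of order $\ell$ are H\"older continuous of order $\alpha-\ell$ with constant $1$, both in the norm $\|\cdot\|_2$.

\item[(A3)] Assumption (A2) holds and the $\varepsilon_{t,i}$ are independent and Gaussian.
\end{enumerate}

We write $\kappa=\min(\alpha,1)$. Assumption (A1) allows nonlinear processes, and its last requirement follows from Definition 2.1 of \cite{vDE} with second moments. Assumption (A2) implies (A1) with $F=AA^*$. It is the spectral model of \cite{vDE} with the noise covariance $\Sigma$ absorbed into the transfer operator: if $\mathcal A$ is smooth in operator norm, then $A=\mathcal A\Sigma^{1/2}$ is smooth in Hilbert--Schmidt norm. After rescaling, it therefore covers their time-varying functional ARMA processes with smooth coefficients.

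\section{Optimal reductions}\label{sec:opt}

Let $\lambda_1(u,\omega)\ge\lambda_2(u,\omega)\ge\cdots$ be the eigenvalues of $F_{u,\omega}$, which are even in $\omega$, and let $V=\iint\tr F_{u,\omega}\,du\,d\omega$. Truncating the local Cram\'er--Karhunen--Lo\`eve representation means keeping $p$ eigenfunctions at each point $(u,\omega)$. This leaves the error
\[
D_p=\iint\sum_{j>p}\lambda_j(u,\omega)\,du\,d\omega .
\]
If the number of eigenfunctions may vary and is only $p$ on average, we obtain
\[
W_p=\min\Big\{\iint\sum_{j>r(u,\omega)}\lambda_j(u,\omega)\,du\,d\omega:\ \iint r\,du\,d\omega\le p\Big\},
\]
where $r$ is integer-valued. The minimum is attained by water-filling, that is, by keeping the eigenvalues above a common threshold and splitting ties. The first result is a dimension-free, quantitative form of the classical eigenvalue distribution theorem \cite{KMS}.

\begin{theorem}\label{thm:global}
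Under {\rm(A2)}, $|W_{p,T}^{1/2}-W_p^{1/2}|\lesssim T^{-\kappa/2}$ for all $p$.
\end{theorem}

Thus the best error is $W_p$ and not $D_p$. To find the class in which $D_p$ is optimal, we consider reductions whose scores form a time series.

\begin{definition}
A \emph{filter system} is an orthonormal family $\{\varphi_{t,i}:t\le T,\ i\le p\}$ in $H^T$. Its scores at time $t$ are $\ip{X}{\varphi_{t,i}}$, and its error is that of the projection onto its span. Its \emph{speed} $v_T$ is given by
\[
v_T^2=\frac1{pT}\sum_{t<T}\sum_{i\le p}\|\varphi_{t+1,i}-S\varphi_{t,i}\|^2,
\]
where $(S\varphi)(s)=\varphi(s-1)$ and sequences are extended by zero. A sequence of filter systems is \emph{local} if there is $q_T=o(T)$ such that $\varphi_{t,i}(s)=0$ for $|s-t|>q_T$.
\end{definition}

A \emph{plan} is a measure $\varpi$ on the points $(u,j,\omega,\omega')\in[0,1]\times\mathbb N\times[0,\pi]^2$ with the following two properties. For each $j$, its marginal in $(u,\omega)$ is at most $du\,d\omega$. Its marginal in $(u,\omega')$ is at most $p\,du\,d\omega'$. A plan specifies that, near time $u$, the $j$th component at frequency $\omega$ is carried by the scores at frequency $\omega'$. We call $\int\lambda_j(u,\omega)\,d\varpi$ its \emph{gain} and $\int|e^{\im\omega}-e^{\im\omega'}|^2d\varpi$ its \emph{cost}, and define
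\[
D_p(v)=V-\sup\{\text{gain of }\varpi:\ \text{cost of }\varpi\le pv^2\}.
\]

\begin{theorem}[Speed and error]\label{thm:speed}
Suppose that {\rm(A1)} holds, and fix $p$ and $v\ge0$. For every local sequence of filter systems with $\limsup v_T\le v$, the lower limit of the errors is at least $D_p(v)$. For some such sequence, the errors converge to $D_p(v)$.
\end{theorem}

\begin{corollary}\label{cor:ckl}
We have $D_p(0)=D_p$. For $v>0$, we have $D_p(v)=D_p$ if and only if
\begin{equation}\label{eq:bands}
\operatorname*{ess\,sup}_\omega\lambda_{p+1}(u,\omega)\le\operatorname*{ess\,inf}_\omega\lambda_p(u,\omega)\quad\text{for almost all }u .
\end{equation}
\end{corollary}

\begin{proof}
A plan of cost zero has $\omega=\omega'$, and the best such plan keeps $j=1,\dots,p$. At a given $u$, any plan selects pairs $(j,\omega)$ of total mass at most $p$. Under \eqref{eq:bands}, the pairs with $j\le p$ have the largest eigenvalues, so no plan does better. If \eqref{eq:bands} fails, exchange some pairs with $j=p$ for pairs with $j=p+1$ and larger eigenvalues, and draw $\omega'$ independently. This increases the gain. Mixing a small proportion of the new plan with the old one keeps the cost below $pv^2$.
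\end{proof}

\begin{example}
Let $X_t=0.9\,X_{t-1}+B_t$ with independent Brownian motions $B_t$. Then $\lambda_j(\omega)=f(\omega)\pi^{-2}(j-\frac12)^{-2}$ with $f(\omega)=|1-0.9e^{\im\omega}|^{-2}$, and dynamic FPCA coincides with static FPCA. Drawing $\omega'$ independently costs at most $2p$, so $D_p(\sqrt2)=W_p$. As $p\to\infty$, the optimal $r(\omega)$ is asymptotically proportional to $f(\omega)^{1/2}$, and
\[
W_p/D_p\to\Big(\int f^{1/2}d\omega\Big)^2\Big/\int f\,d\omega\approx0.40 .
\]
Both errors are of order $1/p$, so the saving in scores is by the same factor.
\end{example}

\section{Estimation}\label{sec:est}

We now construct a reduction $\hat\Pi$ from one realization. It is judged by $\Loss(\hat\Pi)$, its error on an independent replicate. We treat two targets $E_p$, each with its own exponent $\gamma$:
\begin{enumerate}
\item[(i)] time-varying dynamic FPCA, with $E_p=D_p$ and $\gamma=\frac1{2\alpha+2}$;
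\item[(ii)] the best linear reduction, with $E_p=W_p$ and $\gamma=\max\big\{\frac1{2\alpha+2},\frac{\alpha}{(\alpha+1)^2}\big\}$.
\end{enumerate}
Given an upper bound $D$ for $E_p$, put
\[
\delta=(p/T)^{\alpha/(2\alpha+2)}D^{-\gamma}.
\]

\subsection{The estimator}\label{sec:estimator}

Let $L=\lfloor\sqrt T\rfloor$ and $N=\lceil T/L\rceil$. For $b=0,\dots,L$, define the taper $w_b(t)=\cos\big(\frac\pi2(Lt/T-b)\big)$ if $1\le t\le T$ and $|Lt/T-b|<1$, and $w_b(t)=0$ otherwise. Let $\grid$ be the grid of points $x=(b/L,\omega_k)$, where $\omega_k=(k-\frac12)\pi/N$ and $1\le k\le N$. Put
\[
\psi_x(t)=\frac{w_b(t)e^{\im\omega_kt}}{\sqrt{2N}},\qquad
Y_x=\frac1{\|\psi_x\|}\sum_t\overline{\psi_x(t)}X_{t,T},\qquad
\mu_x=\frac{2\|\psi_x\|^2}T .
\]
Each taper is supported on at most $2N$ consecutive times, and $\sum_bw_b(t)^2=1$. Parseval's identity therefore gives
\begin{equation}\label{eq:frame}
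\sum_{x\in\grid}2\operatorname{Re}(\psi_x\psi_x^*)=I .
\end{equation}
In particular $\sum_x\mu_x=1$. Also $\mu_x\asymp1/T$.

Fix a small constant $c>0$. In case (i) let $J=0$. In case (ii) let $J$ be the least integer with $2^J\ge C_0D^{-1/(\alpha+1)}$, where $C_0\ge1$ is the constant of Lemma \ref{lem:rank}. For $j=0,\dots,J$, put
\[
r_j=2^jp,\qquad m_j=\lceil\sqrt{r_j}/(c\delta)\rceil .
\]
If $m_J>L$, set $\hat\Pi=0$. Otherwise choose for each $x$ and $j$ a window of $m_j\times m_j$ grid points that contains $x$, and smooth the local periodogram operators over it:
\[
\hat F_{x,j}=\sum_yg_y\,Y_y\otimes Y_y .
\]
Here $g_y$ are the weights that evaluate at $x$ the least squares polynomial of degree $2\ell$ in each variable. They reproduce such polynomials and satisfy $|g_y|\lesssim m_j^{-2}$.

For a finite-rank projection $P$ on $H_{\mathbb C}$, let $j(P)$ be the least $j\le J$ with $\rk P\le r_j$, or $J$ if there is none. Put
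\[
\hat e_x(P)=\tr\big((I-P)\hat F_{x,j(P)}\big).
\]
Thus projections of higher rank are assessed on wider windows. We choose projections $\hat P_x$ that minimize $\sum_x\mu_x\hat e_x(P_x)$. The constraint is $\rk P_x\le p$ for all $x$ in case (i), and $\sum_x\mu_x\rk P_x\le p$ in case (ii). Given the ranks, the minimizers are leading eigenprojections, so only a finite allocation problem remains.

By \eqref{eq:frame}, the operator
\[
\hat Q=\sum_x2\operatorname{Re}\big(\psi_x\psi_x^*\otimes\hat P_x\big)
\]
on $H^T$ satisfies $0\le\hat Q\le I$ and $\tr\hat Q\le pT$. We round it by systematic sampling \cite{Mad}. Lay out its eigenvalues as adjacent intervals, and select the eigenvectors whose intervals meet a uniformly shifted copy of $\mathbb Z$. The projection $\hat\Pi$ onto the selected eigenvectors has rank at most $pT$ and conditional mean $\hat Q$.

\subsection{Minimax rates}

\begin{theorem}[Minimax excess error]\label{thm:main}
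Let $\alpha>0$ and $K\ge1$, and consider case {\rm(i)} or {\rm(ii)}. Suppose that $T\ge T_0(\alpha)$, that $1\le p\le T$, and that
\begin{equation}\label{eq:range}
\exp(-Kp^\kappa)\le D\le1,\qquad (p/T)^\kappa\le\delta^2D .
\end{equation}
Then
\[
\inf_{\hat\Pi}\ \sup\ \big\{\E\Loss(\hat\Pi)-E_p\big\}\ \asymp\ \delta D=D^{1-\gamma}\Big(\frac pT\Big)^{\alpha/(2\alpha+2)} .
\]
The supremum is over all processes that satisfy {\rm(A3)} and $E_p\le D$. The infimum is over all data-dependent, possibly randomized, reductions with $p$ scores per curve. The estimator of section \ref{sec:estimator}, with $c=c(\alpha,K)$ small enough, attains this rate.
\end{theorem}

The first condition in \eqref{eq:range} holds, for a suitable $K$, whenever $D$ is fixed or decays polynomially in $p$. For $\alpha\le1$, the second condition reads $D\ge(p/T)^\alpha$. For $\alpha>1$, it reads $D\ge(p/T)^{1/\alpha}$ in case (i) and $D\ge(p/T)^{(\alpha+1)/(\alpha^2+1)}$ in case (ii). In all cases it implies $\delta\le1$. By Theorem \ref{thm:global}, the upper bound in case (ii) also holds with the finite-sample optimum $W_{p,T}$ in place of $W_p$.

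For Lipschitz transfer operators, both rates equal $D^{3/4}(p/T)^{1/4}$. Within the range of the theorem, the excess error is then negligible relative to $D$ if and only if $DT/p\to\infty$. If $D=p^{1-a}$, as for eigenvalues of order $j^{-a}$, this means $p=o(T^{1/a})$.

For twice differentiable transfer operators, the setting of the estimation theory in \cite{vDE}, the two rates are
\[
D^{5/6}(p/T)^{1/3}\qquad\text{and}\qquad D^{7/9}(p/T)^{1/3}.
\]
By comparison, an estimator of $F$ with integrated mean square error $T^{-2/3}$ yields only $p^{1/2}T^{-1/3}$ through the Cauchy--Schwarz inequality. The exponent in case (ii) changes at $\alpha=1$ because the least favorable processes change. For $\alpha\le1$, their unexplained variance is spread over the time--frequency plane. For $\alpha>1$, it lies in a patch of area $D^{1/(\alpha+1)}$ on which many components are active.

The rate in $p$ and $T$ does not require Gaussianity.

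\begin{proposition}\label{prop:nonG}
Suppose that {\rm(A2)} holds with $A=\mathcal A\Sigma^{1/2}$, where $\mathcal A$ satisfies the same smoothness bounds in operator norm. Suppose also that the curves $\eta_t=\Sigma^{1/2}\varepsilon_t$ are independent with $\E\|\eta_t\|^4\le1$. Then, in both cases and for $p\le T$, the estimator with $D=1$ and $J=0$ satisfies $\E\Loss(\hat\Pi)-E_p\lesssim(p/T)^{\alpha/(2\alpha+2)}$.
\end{proposition}

\section{Concluding remarks}

The truncated local Cram\'er--Karhunen--Lo\`eve representation is optimal among local filter systems whose speed tends to zero. Faster filters improve on it by an amount given by a transport problem, and the best of all linear reductions is obtained by water-filling. Both the truncation and the water-filling reduction can be learned at rates that are sharp in the sample size, the number of scores and the size of the target error.

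Three questions remain open. For $\alpha>1$, we have not determined the minimax rate when $D$ lies below the range \eqref{eq:range}. The estimator uses $\alpha$ and $D$, and adaptation to them is not treated. Finally, the sharp dependence on $D$ is proved only for Gaussian noise.

\appendix

\section{Proofs}\label{app:proofs}

Let $\xi_x$ be defined like $Y_x$, with $\varepsilon_t$ in place of $X_{t,T}$. Let $D_p^\grid=\sum_x\mu_x\tau_p(A_x)$, and let $W_p^\grid$ be the minimum of $\sum_x\mu_x\tr((I-Q_x)F_x)$ over operators $0\le Q_x\le I$ with $\sum_x\mu_x\tr Q_x\le p$.

For any such $Q_x$, put $Q=\sum_x2\operatorname{Re}(\psi_x\psi_x^*\otimes Q_x)$. By \eqref{eq:frame},
\[
T^{-1}\E\ip{(I-Q)X}{X}=\sum_x\mu_x\E\ip{(I-Q_x)Y_x}{Y_x}.
\]
Lemma \ref{lem:leak} and Minkowski's inequality then give
\begin{equation}\label{eq:real}
\big(T^{-1}\E\ip{(I-Q)X}{X}\big)^{1/2}\le\Big(\sum_x\mu_x\tr((I-Q_x)F_x)\Big)^{1/2}+CT^{-\kappa/2}.
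\end{equation}

\subsection{Proofs of section \ref{sec:opt}}

\begin{proof}[Proof of Theorem \ref{thm:global}]
We argue as in Berezin's inequalities \cite{Ber}. By Lemma \ref{lem:leak}, it suffices to compare $W_{p,T}$ with $W_p^\grid$. Since $0\le Q\le I$ and $\tr Q\le pT$, the left side of \eqref{eq:real} is at least $W_{p,T}^{1/2}$. This proves the upper bound.

For the lower bound, let $U$ map a sequence to its coefficients against all $\psi_x$ and $\bar\psi_x$. It is an isometry by \eqref{eq:frame}. Let $\mathbf A$ be block diagonal with the corresponding blocks $A_x$ and $\bar A_x$. Lemma \ref{lem:leak} says that $\E\|UX-\mathbf AU\varepsilon\|^2\le\Delta^2$, where $\Delta^2=CT^{1-\kappa}$. Hence $\E\|X-U^*\mathbf AU\varepsilon\|^2\le\Delta^2$. Applying the lemma to the transfer operator $A^*$ and using $(I-UU^*)U=0$ gives $\|(I-UU^*)\mathbf A^*U\|_2\le\Delta$. For every reduction $\Pi$, therefore,
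\[
(T\Loss(\Pi))^{1/2}\ge\|(I-\Pi)U^*\mathbf AUU^*\|_2-\Delta\ge\|(I-\Pi)U^*\mathbf A\|_2-2\Delta .
\]
Let $Q_x$ be the compression of $\Pi$ to the subspace $\psi_x\otimes H_{\mathbb C}$. Then $0\le Q_x\le I$ and $\sum_x\mu_x\tr Q_x\le p$. Consequently
\[
\|(I-\Pi)U^*\mathbf A\|_2^2=T\sum_x\mu_x\tr((I-Q_x)F_x)\ge TW_p^\grid .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:speed}]
The error of a filter system is $V+o(1)$ minus the explained variance $T^{-1}\sum_{t,i}\E\ip{X}{\varphi_{t,i}}^2$. We use Mirsky's inequality $\sum_j|\lambda_j(F)-\lambda_j(F')|\le\|F-F'\|_1$. It shows that changing $F$ by $o(1)$ in integrated trace norm changes the gain of every plan by $o(1)$.

\emph{Lower bound.} As in the proof of the Hoffman--Wielandt inequality \cite{HW}, we extract a transport plan from squared coefficients. Cut time into blocks $I$ of length $n\to\infty$, where $q_T=o(n)$ and $n=o(T)$. The filters of an incomplete last block explain variance $o(1)$.

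Fix a block, and let $u$ be one of its rescaled times. Its filters are supported on a set of at most $n'=n+2q_T$ times. By (A1), replacing $X$ with $X^{(u)}$ changes $\sum_{t\in I,i}\E\ip{X}{\varphi_{t,i}}^2$ by $o(n)$, uniformly in $I$. Let $\hat\varphi(\omega)=\sum_s\varphi(s)e^{-\im\omega s}$, and let $e_j(\omega)$ be measurable orthonormal eigenvectors of $F_{u,\omega}$. For $\omega,\omega'\in[-\pi,\pi]$, put
\[
\Phi_i(\omega,\omega')=\sum_{t\in I}e^{\im\omega't}\hat\varphi_{t,i}(\omega),\qquad
f(j,\omega,\omega')=\frac1{n'}\sum_i|\ip{\Phi_i(\omega,\omega')}{e_j(\omega)}|^2 .
\]
Bessel's inequality for the family $\varphi_{t,i}$ and Parseval's identity give
\begin{gather*}
\int f\,d\omega'=\frac1{n'}\sum_{t\in I,i}|\ip{\hat\varphi_{t,i}(\omega)}{e_j(\omega)}|^2\le1,\qquad
\sum_j\int f\,d\omega\le\frac{pn}{n'},\\
\sum_j\iint\lambda_j(u,\omega)f\,d\omega\,d\omega'=\frac1{n'}\sum_{t\in I,i}\E\ip{X^{(u)}}{\varphi_{t,i}}^2 .
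\end{gather*}
If we read $\varphi_{t,i}$ as zero for $t\notin I$, then
\[
(e^{-\im\omega'}-e^{-\im\omega})\Phi_i=\sum_te^{\im\omega't}\big(\hat\varphi_{t+1,i}-e^{-\im\omega}\hat\varphi_{t,i}\big).
\]
Hence the cost of $f$ is at most $\big(2p+\sum_{t,t+1\in I}\sum_i\|\varphi_{t+1,i}-S\varphi_{t,i}\|^2\big)/n'$. Replacing $(\omega,\omega')$ by $(|\omega|,|\omega'|)$ does not increase it. Using these densities on the rescaled blocks, we obtain a plan of cost at most $pv_T^2+2p/n$ whose gain is the explained variance up to $o(1)$. The lower limit of the errors is thus at least $D_p(v')$ for every $v'>v$.

It remains to let $v'\downarrow v$. If $v>0$, multiply plans by $v^2/v'^2$. If $v=0$, let $\theta(u,\omega)\ge0$ be Lipschitz. Then
\[
\lambda_j(u,\omega)\le(\lambda_j-\theta)_+(u,\omega)+\theta(u,\omega')+C_\theta|e^{\im\omega}-e^{\im\omega'}| .
\]
So a plan of cost at most $pv'^2$ has gain at most $\iint\big(\sum_j(\lambda_j-\theta)_++p\theta\big)+C_\theta pv'$. Let $v'\to0$, and then let $\theta\to\lambda_p$ in $L^1$ and almost everywhere. The bound tends to $V-D_p$.

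\emph{Upper bound.} By a diagonal argument, it suffices to realize a given plan $\varpi$ of cost at most $pv^2$ that uses finitely many $j$. Take blocks $I$ of even length $n\asymp\sqrt T$, with rescaled intervals $I/T$. Split $[0,\pi]$ into $n/2$ equal cells $C_k$ with midpoints $\vartheta_k=(2k-1)\pi/n$. For a block with rescaled time $u$, let $F^n_{I,k}$ be the covariance operator of $n^{-1/2}\sum_{s\in I}X^{(u)}_se^{-\im\vartheta_ks}$. This is a Fej\'er mean of $F_{u,\cdot}$.

The step function with values $F^n_{I,k}$ converges to $F$ in integrated trace norm. Indeed, the Fej\'er kernel averages to one over $n$ equispaced points, so sampling the Fej\'er mean is a contraction in $L^1$. Convergence is clear for trigonometric polynomials, and $\{F_{u,\cdot}:u\in[0,1]\}$ is compact by (A1).

The array
\[
y_{(k,j),k'}=\tfrac T2\,\varpi\big(I/T\times\{j\}\times C_k\times C_{k'}\big)
\]
has row sums at most $1$ and column sums at most $p$. By integrality of the bipartite matching polytope, it is the mean of a random $0$--$1$ array with the same bounds. Draw these arrays independently across blocks. The gain and cost of a block are $O(n)$, and the number of blocks tends to infinity. By the law of large numbers, some outcome reproduces the gain and cost of $\varpi$ up to $o(1)$. Fix such an outcome.

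Let $e_{k,j}$, $j\in\mathbb N$, be orthonormal eigenvectors of $F^n_{I,k}$. The modes $n^{-1/2}e^{\im\vartheta_ks}e_{k,j}$, $s\in I$, and their conjugates are orthonormal. The array assigns at most $p$ modes to each $k'$. Fill the remaining places with unused modes of frequency $\vartheta_{k'}$, which adds no cost. Call the assigned modes $f_{k',1},\dots,f_{k',p}$, and define
\[
\varphi_{t,i}=n^{-1/2}\sum_{k'}2\operatorname{Re}\big(e^{-\im\vartheta_{k'}t}f_{k',i}\big),\qquad t\in I .
\]
These vectors are real and orthonormal, and they span the chosen modes and their conjugates. They therefore explain twice the sum of the chosen eigenvalues, up to $o(n)$.

Let $\tilde S$ be the cyclic shift on $I$ with a change of sign at the wrap-around. It multiplies a mode of frequency $\vartheta_k$ by $e^{-\im\vartheta_k}$. Hence $\sum_{t,t+1\in I}\sum_i\|\varphi_{t+1,i}-\tilde S\varphi_{t,i}\|^2$ is at most twice the sum of $|e^{\im\vartheta_k}-e^{\im\vartheta_{k'}}|^2$ over the assignment. Every mode has squared norm $1/n$ at each time, so $\sum_{t,i}\|(S-\tilde S)\varphi_{t,i}\|^2=2p$. Passing to the next block adds at most $4p$. On an incomplete last block we use any orthonormal family supported there. The resulting systems are local, satisfy $\limsup v_T\le v$, and explain the gain of $\varpi$ up to $o(1)$.
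\end{proof}

\subsection{Proofs of section \ref{sec:est}}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Put $\delta_0=c\delta$. Constants $C$ depend only on $\alpha$ and $K$, while constants $C'$ may also depend on $c$. Let $h_j=m_j/\sqrt T$, so that $h_j^2\le C'2^jp/(T\delta^2)$. By the definition of $\delta$,
\[
\frac{h_j^{2\alpha}}{\delta^22^jD}\le C'\,2^{j(\alpha-1)}D^{(2\alpha+2)\gamma-1}.
\]
The right side is bounded if $\alpha\le1$, and also in case (i), where $j=0$. In the remaining case it equals $C'(2^jD^{1/(\alpha+1)})^{\alpha-1}$, which is bounded for $j\le J$. Together with \eqref{eq:range}, this gives
\begin{equation}\label{eq:h}
h_j^{2\alpha}\le C'\delta^22^jD,\qquad h_j^2\,1_{\alpha>1}\le C'2^jD,\qquad (J+1)T^{-\kappa}\le C\delta^2D .
\end{equation}
Note also that $2^JD\le CD^{\alpha/(\alpha+1)}$. If $m_J>L$, the first inequality forces $\delta D\ge1/C'$, and there is nothing to prove. Assume from now on that $m_J\le L$.

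Put $e_x(P)=\|(I-P)A_x\|_2^2\le1$ and $\theta(P)=D(1+\rk P/p)$. We claim that there are random variables $U_x\ge0$ such that, for all finite-rank projections $P$ simultaneously,
\begin{equation}\label{eq:key}
\begin{gathered}
|\hat e_x(P)-e_x(P)|\le C\delta_0e_x(P)+C'\delta\,\theta(P)+U_x,\\
\sum_x\mu_x\E U_x\le C'\delta D .
\end{gathered}
\end{equation}
Fix $x$ and $j$, and consider $P$ with $j(P)=j$. Then $2^jD\le2\theta(P)$. Write $Q=I-P$, $h=h_j$, $r=r_j$ and $n=m_j^2$.

\emph{Step 1: the polynomial part.} On the window, the Taylor polynomial of $A$ at $x$ is
\[
\tilde A_y=\sum_{|\nu|\le\ell}z_y^\nu B_\nu,\qquad z_y=(y-x)/h,\qquad B_\nu=h^{|\nu|}\partial^\nu A_x/\nu! .
\]
Here $|z_y|\le C$, $B_0=A_x$, $\|B_\nu\|_2\le Ch$ for $\nu\ne0$, and $\|A_y-\tilde A_y\|_2\le Ch^\alpha$. Put $a_y=\tilde A_y\xi_y$. Let $G$ be the array with columns $\varepsilon_1,\dots,\varepsilon_T$, so that $\xi_y=G\phi_y$ with $\phi_y=\bar\psi_y/\|\psi_y\|$. Then
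\begin{equation}\label{eq:chaos}
\sum_yg_y\,a_y\otimes a_y=\sum_{\nu,\nu'}B_\nu G\Lambda_{\nu+\nu'}G^\top B_{\nu'}^*,\qquad
\Lambda_\nu=\sum_yg_yz_y^\nu\phi_y\phi_y^* .
\end{equation}
By \eqref{eq:frame}, $\|\Lambda_\nu\|_\infty\le C/n$. Since $\|\Lambda_\nu\|_1\le C$, also $\|\Lambda_\nu\|_2^2\le C/n$. Polynomial reproduction gives $\tr\Lambda_\nu=1_{\nu=0}$, so the mean of \eqref{eq:chaos} is $F_x$.

We use polarization and apply Lemma \ref{lem:gauss} to the operators $B_\nu+\im^kB_{\nu'}$, once with the weights $g_y$ and once with $|g_y|$. This yields a random variable $\zeta$, not depending on $P$, with $(\E\zeta^{2r})^{1/(2r)}\le C\delta_0$ and
\begin{equation}\label{eq:step1}
\Big|\sum_yg_y\|Qa_y\|^2-e_x(P)\Big|\le\zeta s,\qquad
\sum_y|g_y|\,\|Qa_y\|^2\le(C+\zeta)s,
\end{equation}
where
\[
s=e_x(P)+\big(1+\sqrt{\rk P/r}\big)\big(\tau_r(A_x)+h^21_{\alpha>1}\big).
\]
If $\rk P\le r$, then $\tau_r(A_x)\le e_x(P)$. Otherwise we are in case (ii) with $j=J$, since such ranks are excluded in case (i), and $\tau_r(A_x)\le C2^JD$ by Lemma \ref{lem:rank}. In both situations, \eqref{eq:h} gives
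\[
s\le3e_x(P)+C'\sqrt{2^jD\,\theta(P)} .
\]
As $2^jD\le C\min(\theta(P),1)$, both $s$ and $s^2$ are at most $Ce_x(P)+C'\theta(P)$. Moreover, for any $C_1$,
\[
\zeta s\le C_1\delta_0s+\delta_0s^2+(\zeta-C_1\delta_0)_+^2/\delta_0 .
\]
The last term has expectation at most $\delta_0^{-1}(C_1\delta_0)^{2-2r}\E\zeta^{2r}$. For a large enough $C_1=C_1(\alpha,K)$, this is at most $C\delta_0e^{-Kr}$.

\emph{Step 2: the remainder.} Write $Y_y=a_y+b_y$, where $b_y=(A_y-\tilde A_y)\xi_y+R_y$ and $R_y=Y_y-A_y\xi_y$. Then
\[
\Big|\hat e_x(P)-\sum_yg_y\|Qa_y\|^2\Big|\le\delta_0\sum_y|g_y|\,\|Qa_y\|^2+\frac2{\delta_0}\sum_y|g_y|\,\|b_y\|^2 .
\]
The first term is controlled by \eqref{eq:step1}. For the second, put $\varrho^2=\sum_y|g_y|\,\|(A_y-\tilde A_y)\xi_y\|^2$. We have $\E\varrho^2\le Ch^{2\alpha}$. By \eqref{eq:frame}, $\varrho$ is a Lipschitz function of $G$ with constant $Ch^\alpha/\sqrt n$. Gaussian concentration and \eqref{eq:h} give, for a large enough $C$,
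\[
\E(\varrho^2-Ch^{2\alpha})_+\le C'\delta^2e^{-Kr},\qquad h^{2\alpha}\le C'\delta^2\theta(P).
\]
Finally, each grid point lies in at most $4n$ windows of level $j$. Lemma \ref{lem:leak} therefore yields $\sum_x\mu_x\sum_y|g_y|\,\E\|R_y\|^2\le CT^{-\kappa}$.

\emph{Step 3: conclusion.} Let $U_x$ be the sum over $j=0,\dots,J$ of
\[
\frac C{\delta_0}\Big((\zeta-C_1\delta_0)_+^2+(\varrho^2-Ch^{2\alpha})_++\sum_y|g_y|\,\|R_y\|^2\Big).
\]
Steps 1 and 2 give the first line of \eqref{eq:key} for every $P$ allowed by the constraint. They also give
\[
\sum_x\mu_x\E U_x\le C'\delta\sum_je^{-K2^jp}+C'(J+1)T^{-\kappa}/\delta\le C'\delta D,
\]
where we used $e^{-Kp}\le D$ and \eqref{eq:h}.

The grid problem $W_p^\grid$ has a solution in which at most one eigenvector is kept fractionally, and dropping it costs at most $C/T$. By Lemma \ref{lem:leak} and \eqref{eq:range}, there are thus feasible projections $P_x^*$ with $\sum_x\mu_xe_x(P^*_x)\le E_p+C\delta D$. In case (i), the leading eigenprojections have the same property. Every feasible family satisfies $\sum_x\mu_x\theta(P_x)\le2D$. Comparing $\hat P_x$ with $P_x^*$ through \eqref{eq:key}, we find
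\[
(1-C\delta_0)\,\E\sum_x\mu_xe_x(\hat P_x)\le(1+C\delta_0)E_p+C'\delta D .
\]
Choose $c$ with $Cc\le1/2$ and $1/c>2\ell$. Then $\E\sum_x\mu_xe_x(\hat P_x)\le E_p+C'\delta D$. Since $\hat\Pi$ has conditional mean $\hat Q$, the result follows from \eqref{eq:real} and $T^{-\kappa}\le\delta^2D$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
\emph{Step 1: a family of processes.} Let $\rho=1$ if $\gamma=1/(2\alpha+2)$, and $\rho=D^{1/(2\alpha+2)}/3$ otherwise. For a small constant $c_0$, put
\[
r=\lceil p/\rho^2\rceil,\quad M=\lceil\rho^2\delta\sqrt{T/p}\,\rceil,\quad h=\rho/M,\quad n=Th^2,\quad a=c_0\sqrt D/\rho .
\]
In the first case $M\asymp(T/(pD))^{1/(2\alpha+2)}$, and in the second $M\asymp\delta^{-1/\alpha}$. In both, \eqref{eq:range} gives
\begin{equation}\label{eq:par}
n\gtrsim1,\quad \rho\gtrsim T^{-1/4},\quad nM^2r\asymp pT,\quad \delta^2pT\le M^2r^2,\quad \frac a{\rho^\alpha}+\frac{a\delta}{h^\alpha}\lesssim c_0 .
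\end{equation}

Let $\eta>0$ be small, and put $\delta_1=\sqrt\eta\,\delta$ and $\beta=C\sqrt{\log(1/\eta)}$. An $r\times r$ matrix of independent signs has operator norm at most $\beta\sqrt r$ with probability at least $1-\eta$ \cite[Theorem 4.4.5]{Ver}. For $0\le i,k<M$, let $S_{ik}$ be independent sign matrices conditioned on this event, and put
\[
B_{ik}=\frac1{\sqrt r}\begin{pmatrix}0&S_{ik}\\S_{ik}^\top&0\end{pmatrix}.
\]
Take smooth functions $\chi,\chi_0$ with values in $[0,1]$. The function $\chi\neq0$ has compact support in $(0,1)$. The function $\chi_0$ is even, equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. Identify $\mathbb R^{2r}$ with subspaces of $\ell^2$ and $H$, and define for $|\omega|\le\pi$
\begin{gather*}
\Gamma_{u,\omega}=\sum_{i,k}\chi\Big(\frac uh-i\Big)\chi\Big(\frac{|\omega|}{\pi h}-k\Big)B_{ik},\qquad
\Theta_{u,\omega}=\chi_0\Big(\frac u\rho\Big)\chi_0\Big(\frac\omega{\pi\rho}\Big),\\
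A_{u,\omega}=\frac a{\sqrt{2r}}\big(\Theta_{u,\omega}I+\delta_1\Gamma_{u,\omega}\big).
\end{gather*}
Since $\|B_{ik}\|_2^2=2r$, \eqref{eq:par} shows that $A$ satisfies the smoothness bounds in (A2) if $c_0$ is small. Also $E_p\le V\le Ca^2\rho^2\le D$.

Let $\mathbf\Gamma$ be the filter on $\ell^2(\mathbb Z;\mathbb R^{2r})$ whose transfer function at time $t$ is $\Gamma_{t/T,\cdot}$. Define $\mathbf\Theta$ in the same way, with outputs restricted to $1\le t\le T$. It is a Fourier multiplier followed by a multiplication, so $\|\mathbf\Theta\|_\infty\le1$. We set
\[
X=\frac a{\sqrt{2r}}\,\mathbf\Theta(I+\delta_1\mathbf\Gamma)\varepsilon .
\]
If $\rho=1$, the transfer function of $X$ is exactly $A$. Otherwise, the multiplier in $\mathbf\Theta$ equals one within distance $\pi\rho$ of the frequencies that support $\Gamma$. The discrepancy is then at most a constant times the integral, over $|\lambda|\ge\pi\rho$, of the moduli of the Fourier transforms of the $M$ sequences $\chi(t/(Th)-i)$. By summation by parts, this is $O(M(\rho Th)^{-k})$ for every fixed $k$. As $\rho Th\gtrsim T^{1/4}$, it is below $1/T$ for large $T$. Hence $X$ satisfies (A3).

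We next show that $\|\mathbf\Gamma\|_\infty\lesssim\beta$. Cut $\mathbb Z$ into intervals of length $Th$. On the $i$th interval, $\mathbf\Gamma$ is a Fourier multiplier followed by multiplication with $\chi(t/(Th)-i)$. The multiplier has norm at most $\beta$ and second derivative $O(\beta/h^2)$. By Jackson's theorem, it is uniformly within $C\beta/(hd)^2$ of a trigonometric polynomial of degree less than $d$. Taking for $d$ the distance between two intervals and using $n\gtrsim1$, we see that block $(i,i')$ of $\mathbf\Gamma$ has norm $O(\beta(1+|i-i'|)^{-2})$. Schur's test proves the claim.

\emph{Step 2: information.} For arbitrary matrices $B_{ik}$, Parseval's identity gives
\begin{equation}\label{eq:HS}
\|\mathbf\Gamma\|_2^2\lesssim n\sum_{i,k}\|B_{ik}\|_2^2 .
\end{equation}
Take $\eta$ so small that $\delta_1\|\mathbf\Gamma\|_\infty\le1/2$. The operator $\mathbf\Gamma$ has finite rank. By the formula for Gaussian laws, the Kullback--Leibler divergence of $(I+\delta_1\mathbf\Gamma)\varepsilon$ from $\varepsilon$ is at most
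\[
C\delta_1^2\|\mathbf\Gamma\|_2^2\lesssim\eta\delta^2pT\le\eta M^2r^2 .
\]
This bounds the mutual information between $X$ and the signs. The prior has divergence at most $2\eta M^2$ from the uniform law on all signs. So the posterior has expected divergence $O(\eta M^2r^2)$ from the uniform law. The squared norm of the mean of a sign vector is at most twice its divergence from that law. Applying \eqref{eq:HS} to the posterior means, we get
\begin{equation}\label{eq:post}
\E\|\E(\mathbf\Gamma\mid X)\|_2^2\lesssim\eta nM^2r\asymp\eta pT .
\end{equation}

\emph{Step 3: comparison.} For any estimator $\hat\Pi$, the operator $Q=\mathbf\Theta^*\hat\Pi\mathbf\Theta$ satisfies $0\le Q\le I$ and $\|Q\|_2^2\le\tr Q\le pT$. By \eqref{eq:post} and the Cauchy--Schwarz inequality, its expected explained variance is
\begin{equation}\label{eq:any}
\frac{a^2}{2rT}\,\E\tr\big(Q(I+\delta_1\mathbf\Gamma)(I+\delta_1\mathbf\Gamma)^*\big)
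\le\frac{a^2p}{2r}\big(1+C\delta_1\sqrt\eta+C\beta^2\delta_1^2\big).
\end{equation}

The eigenvalues of $B_{ik}$ are $\pm s_1,\dots,\pm s_r$, with $\sum s_j^2=r$ and $0\le s_j\le\beta$. Hence $\sum s_j\ge r/\beta$. The set $[0,\rho]\times[0,\pi\rho]$ has measure $\rho^2$, and $\Theta=1$ on it. Keep the $r$ largest eigenvalues of $F$ on the most favorable fraction $p/(r\rho^2)$ of this set. If $\rho=1$, this keeps exactly $p$ eigenvalues everywhere. For both targets we obtain, with $c_1=2(\int\chi)^2$,
\begin{equation}\label{eq:oracle}
V-E_p\ge\frac{a^2p}{2r}\big(1+c_1\delta_1/\beta\big).
\end{equation}

Since $\tr B_{ik}=0$, we have $V\le a^2(\iint\Theta^2+\delta_1^2\rho^2)$. For the same reason, and by a Riemann sum in $u$, $T^{-1}\E\|X\|^2\ge a^2(\iint\Theta^2-C\rho/T)$. We combine these bounds with \eqref{eq:any} and \eqref{eq:oracle}, and use $p/r\asymp\rho^2$ and $\delta_1\le\sqrt\eta$. Averaged over the prior,
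\[
\E\big(\Loss(\hat\Pi)-E_p\big)\ge\frac{a^2p}{2r}\,\delta_1\Big(\frac{c_1}\beta-C\beta^2\sqrt\eta-\frac C{\delta_1\rho T}\Big).
\]
Fix $\eta$ so small that the second term in the bracket is at most a third of the first. The last term tends to zero uniformly, because $\delta\rho T\gtrsim T^{1/4}$. As $a^2p/r\asymp D$, the right side is at least a constant times $\delta D$ for $T\ge T_0(\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nonG}]
As before, we may assume $m_0\le L$. There is one window size, with $n\asymp p/\delta^2$ and $h^\alpha\lesssim\delta$. The estimator maximizes $\sum_x\mu_x\tr(P_x\hat F_{x,0})$. Write $\hat F_{x,0}-F_x=\Delta_x+\Delta_x'$, where $\Delta_x$ is the operator \eqref{eq:chaos} minus its mean. By independence,
\[
\E\Big\|\sum_{s,t}\Lambda_{st}\big(\eta_s\otimes\eta_t-\E\,\eta_s\otimes\eta_t\big)\Big\|_2^2\lesssim\|\Lambda\|_2^2,
\]
so $\E\|\Delta_x\|_2^2\lesssim1/n$. The bounds on the second moments of $a_y$ and $b_y$ did not use Gaussianity. By the Cauchy--Schwarz inequality, they give $\sum_x\mu_x\E\|\Delta_x'\|_1\lesssim h^\alpha+T^{-\kappa/2}\lesssim\delta$. Every feasible family satisfies
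\[
\Big|\sum_x\mu_x\tr\big(P_x(\hat F_{x,0}-F_x)\big)\Big|\le\Big(p\sum_x\mu_x\|\Delta_x\|_2^2\Big)^{1/2}+\sum_x\mu_x\|\Delta'_x\|_1 .
\]
The right side has expectation $O(\delta)$. Comparison with $P_x^*$ and \eqref{eq:real} complete the proof.
\end{proof}

\section{Auxiliary results}\label{app:aux}

The first lemma shows that local Fourier transforms nearly diagonalize the filter. For scalar processes, this principle is familiar from \cite{MPZ}.

\begin{lemma}\label{lem:leak}
Under {\rm(A2)}, $\sum_x\mu_x\E\|Y_x-A_x\xi_x\|^2\lesssim T^{-\kappa}$. Moreover,
\[
|(W_p^\grid)^{1/2}-W_p^{1/2}|+|(D_p^\grid)^{1/2}-D_p^{1/2}|\lesssim T^{-\kappa/2}.
\]
\end{lemma}

\begin{proof}
The first sum equals
\[
\frac1{NT}\sum_{b,k}\E\Big\|\sum_tw_b(t)e^{-\im\omega_kt}(X_{t,T}-A_x\varepsilon_t)\Big\|^2 .
\]
Replace $X_{t,T}$ by the stationary process with transfer operator $A_{b/L,\cdot}$. By Parseval's identity in $k$, the replacement error contributes $O(L^{-2\kappa})$. After the replacement, H\"older's inequality bounds the expectation by
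\[
C\int|\hat w_b(\lambda)|^2|1-e^{\im\lambda}|^{2\kappa}d\lambda\le C\|w_b\|^{2-2\kappa}\|w_b-Sw_b\|^{2\kappa}.
\]
This is $O(N^{1-2\kappa})$ for $0<b<L$ and $O(N^{1-\kappa})$ for the two boundary tapers. The total is $O(N^{-2\kappa}+N^{1-\kappa}/T)=O(T^{-\kappa})$.

For a random Hilbert--Schmidt operator $B$, let $W(B)$ be the infimum of $\E\|(I-Q)^{1/2}B\|_2^2$ over random $0\le Q\le I$ with $\E\tr Q\le p$. It is given by water-filling and so depends only on the law of $B$. By Minkowski's inequality, $W(B)^{1/2}$ and $(\E\tau_p(B))^{1/2}$ are $1$-Lipschitz for the norm $(\E\|B\|_2^2)^{1/2}$. Now draw $(u,\omega)$ uniformly from $[0,1]\times[0,\pi]$, draw $b$ with probability $w_b(\lceil uT\rceil)^2$, and let $\omega_k$ be the grid frequency nearest to $\omega$. The point $(b/L,\omega_k)$ has law $\mu$ and lies within $CT^{-1/2}$ of $(u,\omega)$. This proves the second assertion.
\end{proof}

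The next lemma turns a bound on the average error into a pointwise bound. It is the source of the exponent $\alpha/(\alpha+1)^2$.

\begin{lemma}\label{lem:rank}
Suppose that {\rm(A2)} holds and $W_p\le D\le1$. There is $C_0=C_0(\alpha)$ such that $\tau_r(A_x)\lesssim D^{\alpha/(\alpha+1)}$ for all $x$ and all $r\ge C_0pD^{-1/(\alpha+1)}$.
\end{lemma}

\begin{proof}
Let $r(\cdot)$ attain $W_p$, and take a square of side $\rho=D^{1/(2\alpha+2)}$ in $[0,1]\times[0,\pi]$ that contains $x$. Place in it a uniformly shifted lattice $\mathcal N$ of $(\ell+1)^2$ points with spacing $\rho/(\ell+1)$. By Markov's inequality, some shift satisfies
\[
\sum_{y\in\mathcal N}r(y)\le C_0p/\rho^2,\qquad \sum_{y\in\mathcal N}\tau_{r(y)}(A_y)\lesssim D/\rho^2=\rho^{2\alpha}.
\]
Lagrange interpolation on $\mathcal N$ reproduces the Taylor polynomial of $A$ at $x$. Hence $\|A_x-\sum_{y\in\mathcal N}c_yA_y\|_2\lesssim\rho^\alpha$, with $|c_y|\lesssim1$. Replace each $A_y$ by its best approximation of rank $r(y)$. The result has rank at most $C_0p/\rho^2$ and lies within $C\rho^\alpha$ of $A_x$.
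\end{proof}

The last lemma is a version, with signed weights and arbitrary ranks, of the projection-cost preservation property of Gaussian sketches. The splitting of $B$ in its proof is taken from Cohen, Elder, Musco, Musco and Persu \cite{CEM}.

\begin{lemma}\label{lem:gauss}
Let $G$ be an $\mathbb N\times T$ array of independent standard normal variables, let $B$ be Hilbert--Schmidt, and let $1\le r\le n$. Let $\Lambda$ be Hermitian with $\|\Lambda\|_\infty\lesssim1/n$ and $\|\Lambda\|_2^2\lesssim1/n$, and put $\Xi=G\Lambda G^\top-(\tr\Lambda)I$. There is a random variable $\zeta$ with $(\E\zeta^{2r})^{1/(2r)}\lesssim\sqrt{r/n}$ such that, for all finite-rank projections $P$,
\[
\big|\tr\big((I-P)B\Xi B^*\big)\big|\le\zeta\Big(\|(I-P)B\|_2^2+\big(1+\sqrt{\rk P/r}\big)\tau_r(B)\Big).
\]
\end{lemma}

\begin{proof}
Put $\tau=\tau_r(B)$ and $Q=I-P$. Let $C_1$ be the projection onto the $2r$ leading right singular vectors of $B$. Then $B=BC_1+\sqrt{\tau/r}\,C_2$, where $\|C_2\|_\infty\le1$ and $\|C_2\|_2^2\le r$. Put $S_{ik}=C_i\Xi C_k^*$. Since $S_{12}$ has rank at most $2r$, the left side is at most
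\[
\|QB\|_2^2\|S_{11}\|_\infty+2\sqrt{2\tau}\,\|QB\|_2\|S_{12}\|_\infty+\frac\tau r\big(|\tr S_{22}|+\sqrt{\rk P}\,\|S_{22}\|_2\big).
\]
We may therefore take
\[
\zeta=\|S_{11}\|_\infty+2\|S_{12}\|_\infty+|\tr S_{22}|/r+\|S_{22}\|_2/\sqrt r .
\]

Write $[\,\cdot\,]$ for the $L^{2r}$-norm of a random variable. Let $G'$ be an independent copy of $G$, and put $G_\pm=(G\pm G')/\sqrt2$. These two arrays are independent, and
\[
G\Lambda G^\top-G'\Lambda G'^\top=G_+\Lambda G_-^\top+G_-\Lambda G_+^\top .
\]
By Jensen's inequality, we may thus replace $S_{ik}$ by $2C_iGM_k$, where $M_k=\Lambda G'^\top C_k^*$. For fixed Hilbert--Schmidt operators $E$ and $M$, Chevet's inequality and Gaussian concentration \cite[Chapters 5 and 8]{Ver}, applied to real and imaginary parts, give
\begin{align*}
\big[\|EGM\|_\infty\big]&\lesssim\|E\|_2\|M\|_\infty+\|E\|_\infty\|M\|_2+\sqrt r\,\|E\|_\infty\|M\|_\infty,\\
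\big[\|EGM\|_2\big]&\lesssim\|E\|_2\|M\|_2+\sqrt r\,\|E\|_\infty\|M\|_\infty .
\end{align*}
A first application yields $[\|M_k\|_\infty]\lesssim n^{-1/2}$ and $[\|M_k\|_2]\lesssim\sqrt{r/n}$. A second application, conditionally on $G'$, yields $[\|S_{ik}\|_\infty]\lesssim\sqrt{r/n}$ and $[\|S_{22}\|_2]\lesssim r/\sqrt n$. Finally, $\tr(C_2GM_2)$ is conditionally Gaussian with variance at most $\|M_2\|_2^2$, so $[\tr S_{22}]\lesssim r/\sqrt n$.
\end{proof}

\end{document}
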